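# The Curse of Expertise in Stackelberg Games via a Hidden Ball

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Zhao, Zhu, Jiao and Jordan that an omniscient follower can force regret $\Omega(T^{(d-4)/(d-2)})$ in a $d$-dimensional linear cooperative Stackelberg game. We choose the features so that the leader's feedback is the same everywhere outside a hidden Euclidean ball. The theorem then follows from one union bound and the scaling of volume. No ReLU bandit theorem, sphere packing or spherical cap estimate is needed. The bound holds with constant $1/40$ for every $d\ge4$, every horizon and every randomized algorithm, even without noise.

## 1 Introduction

In a repeated cooperative Stackelberg game, a leader acts, a follower responds, and both receive the same reward. Zhao et al. (2023) study the case where the leader must learn the reward function, while the follower knows it and always best responds. Their main theorem, the *curse of expertise*, says that the leader may need exponentially many rounds even when the reward is linear in the unknown parameter.

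The following game shows why. The leader proposes a point $a$, and the follower, who knows a target $x$, accepts or declines. Accepting adds $\rho^2-\|a-x\|^2$ to the shared reward, and declining adds nothing. The follower therefore declines every proposal farther than $\rho$ from $x$, and all declined proposals produce the same feedback.

If $x$ is uniform in the unit ball of $\mathbb R^k$, the leader needs on the order of $\rho^{-k}$ proposals to come within $\rho$ of it, and loses $\rho^2$ on each miss. Expanding the square makes the reward linear in $k+2$ features. Our proof is this calculation with the constants filled in.

### 1.1 Main results

We reprove Theorem 3.1 of Zhao et al. (2023) with an explicit constant.

**Theorem 1.1** (Curse of expertise, informal). *In each dimension $d\ge 4$, a single linear family forces worst-case regret at least $\frac1{40}T^{(d-4)/(d-2)}$ on every algorithm at every horizon $T$.*

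The introduction of the arXiv version of that paper announces the larger exponent $(d-3)/(d-2)$, whereas its formal theorem and proof give $(d-4)/(d-2)$. A separate observation, not used in the lower bound, shows that the larger exponent cannot hold in general.

**Proposition 1.2** (Upper bound, informal). *Every bounded linear family admits regret $\mathcal O(T^{(d+2)/(d+4)})$. This is $o(T^{(d-3)/(d-2)})$ for $d\ge9$.*

### 1.2 Related work

**Stackelberg games with an omniscient follower.** Zhao et al. (2023) construct a game in which the leader faces a ReLU bandit, and then invoke Theorem 5.1 of Dong et al. (2021). That theorem rests on a packing of the sphere. In a footnote, Zhao et al. state that its packing radius should be $\sqrt\epsilon$ rather than $\epsilon$. A complete proof along this route thus consists of the reduction, the packing bound, the conversion from distances to reward gaps, and an indistinguishability argument redone at the corrected radius.

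**ReLU bandits.** Related sphere packings appear in Du et al. (2019) and Brukhim et al. (2023). The closest argument to ours is the ReLU lower bound of Foster et al. (2021, Proposition 6.6). It compares a uniformly random direction with a flat reference model, and uses a spherical cap estimate to bound the decision-estimation coefficient. We keep the random target and the flat reference but change the instance. The informative region becomes a ball in $\mathbb R^k$, so the only geometric fact required is $\operatorname{vol}(\rho\mathbb B^k)=\rho^k\operatorname{vol}(\mathbb B^k)$.

**Hidden bumps and lifting.** The individual ingredients are classical. Hiding a small bump is a standard lower-bound method (Bull, 2011; Slivkins, 2019, Section 4.1), as is averaging over a random instance (Yao, 1977). The map $a\mapsto(a,\|a\|^2)$, which turns balls into halfspaces, is the paraboloid lifting of computational geometry (Edelsbrunner and Seidel, 1986). Our contribution is to use it to build a Stackelberg game that attains the exact exponent with no estimate on the sphere. The upper bound adapts the convex approximation idea of Dudley (1974) and Bronshtein and Ivanov (1975), using the sum map of Minty (1962).

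## 2 Formulation

We use the model of Zhao et al. (2023). The action sets $\mathcal A$ and $\mathcal B$ are compact subsets of Euclidean unit balls. A linear family $\mathcal H_{\Theta,\phi}$ is specified by a compact set $\Theta\subset\mathbb R^d$ and a feature map $\phi:\mathcal A\times\mathcal B\to\mathbb B^d$. Its members are
$$h_\theta(a,b)=\theta\cdot\phi(a,b),\qquad\theta\in\Theta,$$
and they must take values in $[0,1]$. Maxima over actions are assumed to be attained. The leader knows the family but not $\theta$.

In round $t$ the leader chooses $a_t$, and the follower chooses $b_t\in\arg\max_b h_\theta(a_t,b)$, with any tie-breaking rule. The leader observes
$$r_t=h_\theta(a_t,b_t)+z_t,\qquad \hat b_t=b_t+w_t.$$
The noise terms are centered, sub-Gaussian with parameters $\sigma_r$ and $\sigma_b$, and independent of the past. Their laws do not depend on $\theta$. Either noise may vanish, and the original theorem takes $\sigma_b=0$.

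An algorithm chooses $a_t$ as a measurable function of the earlier observations and a random seed. It may know the horizon $T$. With $\overline h_\theta(a)=\max_b h_\theta(a,b)$, its regret is
$$\mathcal R_\theta(T)=\mathbb E\sum_{t=1}^T\Big(\max_{a\in\mathcal A}\overline h_\theta(a)-\overline h_\theta(a_t)\Big).$$
Every term of this sum is nonnegative.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $\mathbb B^k$ for the closed unit ball of $\mathbb R^k$.

## 3 Linear Stackelberg games: A hidden ball

### 3.1 The lower bound

**Theorem 3.1.** *For every $d\ge4$ there is a $d$-dimensional linear family $\mathcal H_{\Theta,\phi}$ with the following property. For all noise levels $\sigma_r,\sigma_b\ge0$, every $T\ge1$ and every algorithm, some $\theta\in\Theta$ satisfies*
$$\mathcal R_\theta(T)\ge\frac1{40}\,T^{(d-4)/(d-2)}.$$

In particular, guaranteeing average regret at most $\epsilon$ requires $T\ge(40\epsilon)^{-(d-2)/2}$ rounds.

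The proof is in Appendix A.1. It uses the game from the introduction, shifted and scaled to meet the normalizations of the model.

**Example 3.2.** Let $k=d-2$, $\mathcal A=\mathbb B^k$ and $\mathcal B=\{0,1\}$. Set
$$\phi(a,b)=\tfrac15\big(2ba,\ b,\ 4-b\|a\|^2\big),\qquad \theta(x,\rho)=\tfrac12\big(x,\ \rho^2-\|x\|^2,\ 1\big),$$
and let $\Theta=\{\theta(x,\rho): x\in\mathbb B^k,\ 0\le\rho\le1\}$.

Taking the inner product gives
$$h_{\theta(x,\rho)}(a,b)=\frac{4+b\,(\rho^2-\|a-x\|^2)}{10}.\tag{1}$$
The example is admissible: $\Theta$ is compact, $\|\phi\|^2\le(4+1+16)/25<1$, and (1) lies in $[0,\frac12]$ because $\|a-x\|\le2$.

As in the original proof, the bound is a minimax statement, so the hard parameter may depend on $T$. The action sets, the feature map and the set $\Theta$ depend only on $d$.

### 3.2 A limit on the exponent

**Proposition 3.3.** *Consider any $d$-dimensional linear family with $\|\theta\|\le L$ on $\Theta$, and suppose the reward noise is i.i.d. (possibly zero). For each $T\ge1$ there is an algorithm such that*
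$$\sup_{\theta\in\Theta}\mathcal R_\theta(T)\le C\,T^{(d+2)/(d+4)},$$
*where $C$ depends only on $d$, $L$ and $\sigma_r$.*

The proof is in Appendix A.2. For $d\ge9$ we have $\frac{d+2}{d+4}<\frac{d-3}{d-2}$, so in these dimensions no choice of bounded family raises the exponent of Theorem 3.1 to $(d-3)/(d-2)$. The proposition also lowers the exponent $(d+1)/(d+2)$ in Corollary 3.4 of Zhao et al. (2023).

## 4 Conclusions

The curse of expertise already occurs when the follower can only accept or decline a proposal. In that game it reduces to the fact that $T$ balls of radius $\rho$ cover at most a $T\rho^{d-2}$ fraction of $\mathbb B^{d-2}$. We have not determined the exact minimax exponent, which lies between $(d-4)/(d-2)$ and $(d+2)/(d+4)$ and may depend on which observations are noisy.

## References

- E. M. Bronshtein and L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Mathematical Journal*, 16, 1975.
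- N. Brukhim, M. Dudík, A. Pacchiano, and R. Schapire. A unified model and dimension for interactive estimation. arXiv:2306.06184, 2023.
- A. D. Bull. Convergence rates of efficient global optimization algorithms. *Journal of Machine Learning Research*, 12, 2011.
- K. Dong, J. Yang, and T. Ma. Provable model-based nonlinear bandit and reinforcement learning: Shelve optimism, embrace virtual curvature. *Advances in Neural Information Processing Systems*, 34, 2021. arXiv:2102.04168.
- S. S. Du, S. M. Kakade, R. Wang, and L. F. Yang. Is a good representation sufficient for sample efficient reinforcement learning? arXiv:1910.03016, 2019.
- R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10, 1974.
- H. Edelsbrunner and R. Seidel. Voronoi diagrams and arrangements. *Discrete & Computational Geometry*, 1, 1986.
- D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
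- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29, 1962.
- A. Slivkins. Introduction to multi-armed bandits. arXiv:1904.07272, 2019.
- A. C.-C. Yao. Probabilistic computations: Toward a unified measure of complexity. *Symposium on Foundations of Computer Science*, 1977.
- G. Zhao, B. Zhu, J. Jiao, and M. I. Jordan. Online learning in Stackelberg games with an omniscient follower. *International Conference on Machine Learning*, PMLR 202:42304–42316, 2023. arXiv:2301.11518.

## A Proofs in Section 3

### A.1 Proof of Theorem 3.1

*Proof.* Use Example 3.2 with $\rho=(2T)^{-1/k}$. By (1), the optimal mean reward under $\theta(x,\rho)$ is $(4+\rho^2)/10$, attained at $a=x$. Say that $a$ *misses* $x$ if $\|a-x\|>\rho$. On a miss, the unique best response is $b=0$, the mean reward is $2/5$, and the round contributes $\rho^2/10$ to the regret.

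Draw the algorithm's seed and the noise, and run the algorithm on the feedback $r_t=2/5+z_t$, $\hat b_t=w_t$. Call the resulting actions $a_1^0,\dots,a_T^0$. Independently, draw $x$ uniformly from $\mathbb B^k$. A ball of radius $\rho$ has $\rho^k$ times the volume of $\mathbb B^k$, so the union bound gives
$$\mathbb P\big(a_1^0,\dots,a_T^0\text{ all miss }x\big)\ge1-T\rho^k=\tfrac12 .$$

On this event, the true run under $\theta(x,\rho)$, with the same seed and noise, also plays $a_1^0,\dots,a_T^0$. Indeed, if the two histories agree before round $t$, then both runs play $a_t^0$. This action misses, so both receive the same feedback in round $t$.

Thus, with probability at least $\frac12$, the true run misses in all $T$ rounds. Since $k\ge2$,
$$\mathbb E_x\,\mathcal R_{\theta(x,\rho)}(T)\ \ge\ \frac12\cdot\frac{T\rho^2}{10}\ =\ \frac{2^{-2/k}}{20}\,T^{1-2/k}\ \ge\ \frac1{40}\,T^{(d-4)/(d-2)}.$$
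Some $x$ has regret at least this average. ∎

### A.2 Proof of Proposition 3.3

We use the following guarantee for the MOSS algorithm (Lattimore and Szepesvári, 2020, Theorem 9.1). On $N$ arms with i.i.d. $1$-sub-Gaussian noise and gaps at most $1$, its regret is at most $C_0\sqrt{NT}+N$, where $C_0$ is an absolute constant.

*Proof.* For each $\theta\in\Theta$, fix a maximizer $(a_\theta,b_\theta)$ of $h_\theta$ and put $p_\theta=\phi(a_\theta,b_\theta)$. Let $\delta=T^{-1/(d+4)}$. Choose a maximal set $U\subseteq\Theta$ such that the points $u+p_u$, $u\in U$, are pairwise more than $\delta$ apart. The balls of radius $\delta/2$ around these points are disjoint and lie in a ball of radius $L+1+\delta/2$. Since $\delta\le1$, comparing volumes gives
$$N:=|U|\le\big((2L+3)/\delta\big)^d.$$

Fix $\theta\in\Theta$. By maximality, some $u\in U$ satisfies $\|(\theta-u)+(p_\theta-p_u)\|\le\delta$. Then
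$$\overline h_\theta(a_\theta)-\overline h_\theta(a_u)\ \le\ \theta\cdot(p_\theta-p_u)\ \le\ (\theta-u)\cdot(p_\theta-p_u)\ \le\ \delta^2/4 .$$
The first inequality holds because the follower could answer $a_u$ with $b_u$. The second uses $u\cdot p_u\ge u\cdot p_\theta$. The third is $4\,v\cdot v'\le\|v+v'\|^2$.

Let $s=\max\{1,\sigma_r\}$, and run MOSS on the arms $a_u$, $u\in U$, with rewards divided by $s$. Then
$$\mathcal R_\theta(T)\le\frac{\delta^2T}4+s\big(C_0\sqrt{NT}+N\big).$$
Since $N\le(2L+3)^d\,T^{d/(d+4)}$, each term is at most $T^{(d+2)/(d+4)}$ times a constant depending only on $d$, $L$ and $\sigma_r$. ∎
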